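# Learning Large-Scale Poisson DAG Models without a Separation Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample guarantees for Poisson directed acyclic graphical (DAG) models typically assume that every edge is strong and that no variable is hidden. We determine what can be learned without these assumptions, for models with bounded in-degree and arbitrary link functions taking values in a fixed interval $[a,b]$, $a>0$. First, we prove that identifiability is local. If a node is conditionally Poisson given any set of other nodes, then the fitted rate is its causal mechanism, whatever hidden variables are present. Second, we prove that the optimal sample size for learning all $p$ mechanisms to accuracy $\epsilon$ is
$$\min\big\{(p/\epsilon)^{\Theta(1)},\ (1/\epsilon)^{\Theta(1/\epsilon)}\log p\big\},$$
and that a polynomial-time greedy algorithm attains it. When hidden variables are allowed and affected nodes may be flagged, the optimal sample size is the second term alone.

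## 1 Introduction

Park and Raskutti [1] showed that causal directions among count variables can be recovered from observational data when each node is Poisson given its parents. Their OverDispersion Scoring (ODS) algorithm builds a causal ordering one node at a time, using the fact that an omitted parent makes the conditional variance exceed the conditional mean. Their sample bound is $(\log p)^{5+d_m}$, where $d_m$ is the degree of the moralized graph, and they asked for the optimal sample complexity.

Later work extended the method to other families [2, 3, 5] and obtained the bound $d^2\log^9p$ for log-linear links with in-degree $d$ [4]. Other approaches use Bregman scores [6], continuous optimization [7] and score matching [8]; see [9] for a survey.

Three issues remain.

1. *Separation.* The guarantees in [1, 2, 4] require every omitted parent to produce a minimum amount of overdispersion. One weak edge voids them, because after one ordering mistake the algorithm may condition on descendants. For general DAG models, uniform consistency is impossible without some assumption of this kind [10], and such assumptions can be very restrictive [11]. See also [12].
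2. *Hidden variables.* One unobserved cause can stop the ordering argument at its first step.
3. *Sample size.* Without separation, it is not clear that any sample size polynomial in $p$ suffices, or that anything can be learned when $p>n$.

This paper addresses all three for bounded rates. Section 3 gives two quantitative identifiability theorems. The first concerns a single regression, allows arbitrary hidden variables, and does not depend on $p$. The second shows that in a fully observed model, ordering errors accumulate only polynomially in $p$. Section 4 gives an algorithm to which both theorems apply.

Our main result, Theorem 4.2, is that the better of the two resulting bounds is optimal for every $p$ and every small $\epsilon$, up to the constants in the exponents. In particular, for $p\ge n$ the minimax error is of order
$$\frac{\log\log N}{\log N},\qquad N=\frac{n}{\log p}.$$
Uniformly consistent causal discovery is therefore possible whenever $\log p=o(n)$, with no faithfulness or edge-strength condition. To our knowledge, neither this consistency nor the rate was previously known.

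## 2 Poisson DAG Models

Let $G$ be a DAG on $V=\{1,\dots,p\}$, $p\ge2$, with parent sets $\mathrm{Pa}(j)$ and a causal ordering $\prec$. Write $\mathbb N=\{0,1,\dots\}$ and $\mathrm{Po}(y;\lambda)=e^{-\lambda}\lambda^y/y!$. Let $H$ be a hidden variable with an arbitrary distribution on an arbitrary space. The model is
$$X_j\mid H,(X_k)_{k\prec j}\ \sim\ \mathrm{Poisson}(\Lambda_j),\qquad \Lambda_j=g_j(X_{\mathrm{Pa}(j)},H).\tag{1}$$
We call $g_j$ the *link* or *mechanism* of node $j$. The model is *fully observed* if no link depends on $H$, which is the setting of [1].

**Assumption 2.1.** Fix $0<a<b$ and an integer $d\ge1$.

- (B1) Every link takes values in $[a,b]$.
- (B2) Every node has at most $d$ parents.

The links are otherwise arbitrary, and out-degrees are unrestricted. Throughout, $c,C>0$ denote constants depending only on $a,b,d$. A subscript indicates a further dependence.

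For $B\subset V$ and $x\in\mathbb N^B$, let $|x|=\sum_kx_k$ and $x!=\prod_kx_k!$. Summing out the nodes in reverse causal order shows that under (B1),
$$e^{-b|B|}\frac{a^{|x|}}{x!}\ \le\ \mathbb P(X_B=x)\ \le\ \frac{b^{|x|}}{x!}.\tag{2}$$
The same bounds hold conditionally on $H$ and on any initial segment of the ordering that is disjoint from $B$.

We measure error by a randomized experiment. Let $Z_1,\dots,Z_p$ be i.i.d. $\mathrm{Poisson}(a)$, independent of $H$. The loss of an estimate $\widehat g_j$, held fixed, is
$$\mathcal L_j=\mathbb E\,\big|\widehat g_j(Z)-g_j(Z_{\mathrm{Pa}(j)},H)\big|.$$
This is the error in the predicted rate of node $j$ when the other nodes are set at random by intervention. A regression that relies on a child of $j$ has a large loss even if it predicts $X_j$ well.

## 3 Identifiability

The argument of [1] interprets a Poisson regression only when the regressors are known to be non-descendants. Polinelli, Vinciotti and Wit [13] remove this restriction for generalized linear models, assuming faithfulness and excluding a null set of distributions. Qiao et al. [14] study latent confounding in Poisson branching models. A uniform guarantee requires a statement that is quantitative and has no exceptional distributions.

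Two nodes show the idea. Let $X_1\prec X_2$, with $H$ possibly affecting both, and suppose that $X_1\mid X_2=x$ is $\mathrm{Poisson}(h(x))$. By Bayes' rule, as functions of $y$,
$$\Big(\frac{h(x)}{h(0)}\Big)^y\ \propto\ \frac{\mathbb P(X_2=x\mid X_1=y)}{\mathbb P(X_2=0\mid X_1=y)}.$$
By (2), the right side stays between two positive constants as $y\to\infty$, so $h$ is constant. Then $X_1$ is marginally Poisson, and overdispersion shows that $\Lambda_1$ is constant. The Poisson fit has excluded both reverse causation and confounding. This use of extreme outcomes is related to Cornfield's inequality [17] and to identification at infinity [18].

For $T\subset V\setminus\{j\}$ and $h:\mathbb N^T\to[a,b]$, define the *Poisson fit score*
$$s_j(T,h)=\sum_{x,y}\big|\mathbb P(X_T=x,X_j=y)-\mathbb P(X_T=x)\,\mathrm{Po}(y;h(x))\big|.\tag{3}$$
Let $\omega(\delta)=\log\log(1/\delta)/\log(1/\delta)$ for $0<\delta\le e^{-e}$. Set $\omega(0)=0$, and $\omega(\delta)=1/e$ for $\delta>e^{-e}$.

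**Theorem 3.1** (Local identifiability). *Consider model (1) under (B1), with arbitrary $H$. If $|T|\le d$ and $s_j(T,h)\le\delta$, then*
$$\mathbb E\,|\Lambda_j-h(X_T)|\le C\,\omega(\delta).$$
*In particular, if $X_j\mid X_T$ is exactly Poisson with rate $h(X_T)$, then almost surely $g_j(x_{\mathrm{Pa}(j)},H)=h(x_T)$ for all $x\in\mathbb N^V$.*

The set $T$ may contain descendants of $j$, and no ordering is needed.

The condition $a>0$ cannot be dropped. Let $\pi(x,y)\propto e^{-xy}/(x!\,y!)$ be an undirected Poisson model [15, 16]. Draw $H$ from its marginal, then $X_1\sim\mathrm{Poisson}(e^{-H})$ and $X_2\sim\mathrm{Poisson}(e^{-X_1})$. The pair $(X_1,X_2)$ has law $\pi$, so $X_1$ is exactly Poisson given its child.

When every node is observed and the regressions form an acyclic system, the logarithmic bound improves to a polynomial one.

**Theorem 3.2** (Global stability). *Consider a fully observed model satisfying Assumption 2.1. Suppose that the sets $T_1,\dots,T_p$ have size at most $d$ and are the parent sets of some DAG, and that $s_j(T_j,h_j)\le\delta$ for all $j$. Then for every $\eta\in(0,1/2)$,*
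$$\max_j\ \mathbb E\,|g_j(X_{\mathrm{Pa}(j)})-h_j(X_{T_j})|\le C_\eta\,p^{C}\,\delta^{1/2-\eta}.$$

Both proofs are in the supplementary material, which also shows that the modulus $\omega$ and the exponent $1/2$ are optimal.

A node-by-node proof of Theorem 3.2 would lose a factor at each of $p$ steps. We instead compare likelihoods over a whole initial segment of the fitted ordering, where the second-order errors cancel. Likelihood comparisons across orderings are familiar for linear models with known noise variances [19]. The additional difficulty for counts is that parent configurations occur at every scale of probability, so the expansion always fails on some of them. We choose the configurations to discard so that they are nearly independent of those retained.

## 4 Algorithm

Poisson Fit Scoring (PFS) keeps the greedy form of ODS. It replaces the variance score by (3) and searches over small parent sets.

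Let $\widehat s_j(T,h)$ be (3) computed from the empirical distribution of $n$ i.i.d. samples. Let $\widehat h_{jT}$ minimize it over functions with values in the grid $[a,b]\cap(a+n^{-1/2}\mathbb N)$, and let $\widehat s_{jT}$ be the minimum.

---

**Algorithm 1: Poisson Fit Scoring (PFS)**

**Step 1.** Compute $\widehat s_{jT}$ and $\widehat h_{jT}$ for all $j$ and all $T\subset V\setminus\{j\}$ with $|T|\le d$.

**Step 2.** Set $S=\emptyset$ and repeat $p$ times:

- choose $j\notin S$ and $T\subset S$, $|T|\le d$, minimizing $\widehat s_{jT}$;
- output the parent set $T$ and the link $\widehat g_j=\widehat h_{jT}$;
- add $j$ to $S$.

---

When hidden variables may be present we use *local PFS*, which has a threshold $\zeta$ and no ordering. For each $j$ it minimizes $\widehat s_{jT}$ over all sets $T$ from Step 1. It outputs $\widehat h_{jT}$ if the minimum is at most $2\zeta$, and otherwise it flags $j$.

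### 4.1 Computational Complexity

The minimization over $h$ separates over the observed values of $X_T$. Each grid point can be evaluated from the observed cells alone, since the remaining Poisson mass is obtained by subtraction. Hence each score costs $O(n^{3/2})$ arithmetic operations and evaluations of $\mathrm{Po}$. Step 2 needs to examine each pair $(j,T)$ only when $T$ first becomes available. The total cost is $O(n^{3/2}p^{d+1})$.

### 4.2 Statistical Guarantees

For $\alpha\in(0,1/2]$, put $N=n/\log(p/\alpha)$ and $\zeta=C_0N^{-1/2}$, where $C_0$ is a sufficiently large constant.

**Theorem 4.1** (Recovery of the mechanisms). *Under Assumption 2.1, the following hold with probability at least $1-\alpha$.*

*(a) If the model is fully observed, then for every $\eta\in(0,1/4)$ PFS satisfies*
$$\max_j\mathcal L_j\le\min\big\{C\,\omega(1/N),\ C_\eta\,p^CN^{-1/4+\eta}\big\}.$$

*(b) For arbitrary $H$, local PFS flags only nodes whose links depend on $H$, and every unflagged node has $\mathcal L_j\le C\,\omega(1/N)$.*

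Let $n^*(p,\epsilon)$ be the smallest $n$ for which some estimator, of any running time, achieves $\max_j\mathcal L_j\le\epsilon$ with probability at least $9/10$ in every fully observed model satisfying Assumption 2.1.

Define $n^*_{\rm hid}(p,\epsilon)$ in the same way for models with arbitrary $H$. Here the estimator may flag any node whose link depends on $H$, and must achieve $\mathcal L_j\le\epsilon$ at every node it does not flag.

**Theorem 4.2** (Optimal sample complexity). *There is $\epsilon_0>0$, depending only on $a,b,d$, such that for all $p\ge2$, $\epsilon\le\epsilon_0$ and $\eta\in(0,1)$,*
$$\min\big\{c\,p\,\epsilon^{-4},\ (1/\epsilon)^{c/\epsilon}\log p\big\}\ \le\ n^*(p,\epsilon)\ \le\ \min\big\{C_\eta\,p^C\epsilon^{-4-\eta},\ (1/\epsilon)^{C/\epsilon}\log p\big\}$$
*and*
$$(1/\epsilon)^{c/\epsilon}\log p\ \le\ n^*_{\rm hid}(p,\epsilon)\ \le\ (1/\epsilon)^{C/\epsilon}\log p.$$
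*PFS and local PFS attain the respective upper bounds.*

For fixed $p$, knowing that no variable is hidden improves the rate from logarithmic to $n^{-1/4+o(1)}$. For $p\ge n$, it does not improve the order of the minimax error at all.

Accurate mechanisms also yield the graph and the effects of interventions. In a fully observed model, define the *influence* of $k$ on $j$ as $\mathbb E|g_j(Z)-g_j(Z^{(k)})|$, where $Z^{(k)}$ is $Z$ with coordinate $k$ resampled.

**Corollary 4.3.** *Suppose that the model is fully observed, satisfies Assumption 2.1, and that PFS achieves $\max_j\mathcal L_j\le\epsilon$.*

*(a) The edges with estimated influence above $2\epsilon$ form a subgraph of $G$, with correct directions, that contains every edge of influence above $4\epsilon$.*

*(b) Under any intervention that sets any collection of nodes to values at most $v$, the Kullback–Leibler divergence between the true and fitted distributions is at most $C_v\,p\sqrt\epsilon$.*

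Thus $O(\log p)$ samples find all edges of constant influence, however many weak edges are present. Polynomially many samples learn all bounded interventions simultaneously.

## 5 Discussion

The results are theoretical, and we report no simulations. We have not determined the exact power of $p$ in Theorem 4.2 or the constant in the exponent $\Theta(1/\epsilon)$. When separation does hold, the bounds in [1, 2, 4] depend polynomially on the gap and cover links that (B1) excludes, such as unclipped log-linear links.

Some such exclusion is unavoidable here. Without the floor $a>0$, even log-linear models with nonpositive weights require a sample size that grows polynomially in $p$ (Supplementary Section 4.1).

# Supplementary Material

## 1 Proof of Theorem 3.1

We may assume $\delta\le e^{-e}$. Write $Y=X_j$ and $\Lambda=\Lambda_j$. Split $T$ into $W=\{k\in T:k\prec j\}$ and $U=T\setminus W$. For an integer $K\ge1$, let $(y)_K=y(y-1)\cdots(y-K+1)$ and define
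$$R=\mathbb E[\Lambda^K\mid X_W]^{1/K}\in[a,b],\qquad \rho=\mathbb E[(Y)_K\mid X_T]^{1/K}.$$
Since $W$ precedes $j$, we have $\mathbb E[(Y)_K\mid X_W]=R^K$.

*Later nodes have little effect on $\rho$.* By (2), the probability of $X_U=u$ given $H$ and $(X_k)_{k\preceq j}$ lies between two deterministic numbers whose ratio is at most $e^{\kappa(u)}$, where $\kappa(u)=db+|u|\log(b/a)$. Apply this to the numerator and denominator of
$$\rho(w,u)^K=\frac{\mathbb E[(Y)_K\mathbf 1(X_U=u)\mid X_W=w]}{\mathbb P(X_U=u\mid X_W=w)}.$$
This gives
$$|\log\rho-\log R|\le\kappa(X_U)/K.\tag{S1}$$
Let $\tilde\rho$ be $\rho$ clipped to $[a,b]$. Since $\mathbb E\kappa(X_U)\le C$, we obtain $\mathbb E|\tilde\rho-R|\le C/K$.

*The fit ties $\rho$ to $h$.* Let $D(x,y)$ be the difference inside the absolute value in (3). A Poisson variable with rate at most $b$ has exponential moment at most $e^{2b}$, so $\sum y^{2K}|D|\le2e^{2b}(2K)!$. By Cauchy–Schwarz,
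$$\mathbb E|\rho^K-h^K|\le\sum_{x,y}y^K|D(x,y)|\le C(2K)^K\sqrt\delta.$$
Hence $\mathbb E|\tilde\rho-h|\le C(2K/a)^K\sqrt\delta$. The case $K=1$ of the display also gives $|\mathbb E\Lambda-\mathbb Eh|\le C\sqrt\delta$.

For $\delta>0$, take the largest $K$ with $K^{4K}\le1/\delta$. Then $1/K\le C\omega(\delta)$, and the preceding bounds give
$$\mathbb E|R-h|\le C/K,\qquad \mathbb E(R-\Lambda)\le C/K.$$

*The rate is close to $R$.* Since $(t-1)_+\le t^K/K$ for $t\ge0$,
$$\mathbb E(\Lambda-R)_+\le\frac1K\,\mathbb E\big[R\,(\Lambda/R)^K\big]=\frac{\mathbb ER}{K}\le\frac bK.$$
Therefore $\mathbb E|\Lambda-R|=\mathbb E(R-\Lambda)+2\,\mathbb E(\Lambda-R)_+\le C/K$, which proves the bound.

If the fit is exact, then $\rho=h$ for every $K$, so (S1) forces $h\in[a,b]$ even when this is not assumed. Letting $K\to\infty$ gives $\Lambda=h(X_T)$ almost surely. By (2), every $x\in\mathbb N^V$ has positive probability given $H$, and the last claim follows. $\square$

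## 2 Proof of Theorem 3.2

We may assume $0<\delta<1$. Relabel the nodes so that $T_j\subset\{1,\dots,j-1\}$. The true ordering is still denoted by $\prec$, and we write $A_j=\mathrm{Pa}(j)$.

We write $x\lesssim y$ if $x\le C_\eta p^C\delta^{-\eta}y$ for every $\eta>0$, and $x=\tilde O(y)$ if $|x|\lesssim y$. Let $\mu$ be the law of i.i.d. $\mathrm{Poisson}(4b)$ coordinates, and let $\|\cdot\|$ be the $L^2(\mu)$ norm.

Define thresholds
$$\tau_i=\delta^{1-2^{-i}}\quad(0\le i\le d),\qquad\text{so that}\qquad\tau_0=1,\quad\tau_i^2=\delta\,\tau_{i-1}.$$
A *pattern* is a vector $x\in\mathbb N^B$ with $B\subset V$, and its subpatterns are its restrictions. We call a pattern

- *light* if $1\le|B|\le d$ and $1/x!\le\tau_{|B|}$;
- *rare* if it is light and has no light proper subpattern;
- *common* if it has no light subpattern.

Rare patterns have no zero entries. Hence a common pattern stays common when entries are set to zero or zeros are appended. Let $R_B$ be the indicator that $X_B$ is rare, and $\chi_A$ the indicator that $X_A$ is common. Then $1-\chi_A\le\sum_{B\subset A}R_B$.

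We use two propositions, proved afterwards.

**Proposition 2.1.** *Let $P'$ and $P''$ be fully observed models on $G$ with links $g_i',g_i''\in[a,b]$. Let $\phi$ and $\psi\ge0$ be functions of $X_U$, where $j\in U$, $|U|\le2d+1$ and $|\phi|\le C(1+X_j)^2\psi$. Let $k$ be the $\prec$-last node of $U$. Then*
$$\mathbb E'|\phi|\le C\,\mathbb E_\mu\psi,\qquad|\mathbb E'\phi-\mathbb E''\phi|\le C\sum_{i\preceq k}\mathbb E_\mu\big[\psi\,|g_i'-g_i''|\big].$$

**Proposition 2.2.**

*(a) Let $\psi$ be a function of $X_U$. If $B\not\subset U$, or if $\psi$ vanishes unless $X_U$ is common, then $\mathbb E_\mu[|\psi|R_B]\lesssim\sqrt\delta\,\|\psi\|$.*

*(b) If $B\ne B'$, then $\mathbb E_\mu[R_BR_{B'}]\lesssim\delta$.*

*(c) Let $x$ be a common pattern on at most $d$ nodes, and let $x^0$ extend it by at most $d$ zeros. Then $P'(x^0)\gtrsim\mu(x)\gtrsim\tau_d$ for every model $P'$ satisfying (B1), on any DAG.*

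Let $g_j^0$ be $g_j$ with its arguments outside $\{1,\dots,j-1\}$ set to zero. Let $f_j$ be $g_j$ with its arguments outside $T_j$ set to zero, so that $f_j$ is a function of $X_{A_j\cap T_j}$. Define
$$\Delta_j=(g_j-f_j)\chi_{A_j},\qquad\Gamma_j=(h_j-f_j)\chi_{T_j},$$
$$\theta_t=\max_{j\le t}\|(g_j-g_j^0)\chi_{A_j}\|,\qquad\theta_0=0,\qquad u_t=\theta_{t-1}+\sqrt\delta.$$
The quantity $\theta_t$ measures how strongly the first $t$ nodes depend on parents placed after them. We will bound it by induction.

By Hölder's inequality and the bound on the score, every $\phi$ with $|\phi(x,y)|\le C(1+y)^2$ satisfies
$$\mathbb E\,\phi(X_{T_j},X_j)=\mathbb E\sum_y\phi(X_{T_j},y)\,\mathrm{Po}(y;h_j)+\tilde O(\delta).\tag{S2}$$

**Step 1: two moment identities.** Fix $j$ and drop it from $A,T,f,g,h,\Delta,\Gamma,u$. Let $P^0$ be the model with links $g_i^0$ for $i<j$ and the true links elsewhere. Under $P^0$, the nodes $1,\dots,j-1$ are non-descendants of $j$, so $X_j\mid X_{A\cup T}$ is $\mathrm{Poisson}(g)$. For $i<j$,
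$$|g_i-g_i^0|\le|g_i-g_i^0|\chi_{A_i}+b\sum_{B'\subset A_i}R_{B'},\tag{S3}$$
and the first term has norm at most $u$.

The function $\Gamma(X_j-g)/f$ has mean zero under $P^0$. Apply Proposition 2.1 with $\psi=|\Gamma|$. By (S3), Cauchy–Schwarz and Proposition 2.2(a), its true mean is $\tilde O(u\|\Gamma\|)$. Applying (S2) to $\Gamma(X_j-f)/f$ and subtracting gives
$$\mathbb E[\Gamma(g-f)/f]=\mathbb E[\Gamma^2/f]+\tilde O(u\|\Gamma\|+\delta).\tag{S4}$$

Next let
$$M=\big[(X_j-f)^2-X_j-(g-f)^2\big]/f.$$
This has conditional mean zero given the true predecessors of $j$. We claim that $\mathbb E[MR_B]=\tilde O(u\sqrt\delta)$ for every $B\subset T$.

If all of $B$ precedes $j$, the expectation is zero. Otherwise the $\prec$-last node $k$ of $B\cup A\cup\{j\}$ lies in $B$. For each $i\preceq k$ we then have $k\notin A_i$, and hence $B\not\subset A_i$. For such $i$ with $i<j$, (S3) and Proposition 2.2(a,b) give
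$$\mathbb E_\mu[R_B|g_i-g_i^0|]\lesssim u\sqrt\delta+\delta\le2u\sqrt\delta.$$
Since $MR_B$ has mean zero under $P^0$, Proposition 2.1 proves the claim.

We also have $\mathbb EM=0$ and
$$\Big|1-\chi_T-\sum_{B\subset T}R_B\Big|\le\sum_{\substack{B,B'\subset T\\B\ne B'}}R_BR_{B'}.$$
The claim and Propositions 2.1 and 2.2(b) therefore give $\mathbb E[M\chi_T]=\tilde O(u\sqrt\delta)$. Applying (S2) to $\chi_T[(X_j-f)^2-X_j]/f$ now yields
$$\mathbb E[\chi_T(g-f)^2/f]=\mathbb E[\Gamma^2/f]+\tilde O(u\sqrt\delta).\tag{S5}$$

**Step 2: bounds at one node.** Expand $\chi_T(g-h)^2=\chi_T(g-f)^2-2\Gamma(g-f)+\Gamma^2$. By (S4) and (S5),
$$\mathbb E[\chi_T(g-h)^2/f]\lesssim u\|\Gamma\|+u^2.$$
Restrict the left side to the event $X_{A\setminus T}=0$, on which $g=f$. Proposition 2.2(c) gives $\|\Gamma\|^2\lesssim u\|\Gamma\|+u^2$, so $\|\Gamma\|\lesssim u$. Similarly, restrict the left side of (S5) to the event $X_{T\setminus A}=0$, on which $\chi_T\ge\chi_A$. This gives $\|\Delta\|^2\lesssim u^2$. Thus
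$$\|\Delta_j\|+\|\Gamma_j\|\lesssim u_j.\tag{S6}$$

Furthermore, $\Delta^2\le\chi_T(g-f)^2+b|\Delta|\sum_{B\subset T}R_B$. By (S5), (S6) and Proposition 2.2(a),
$$\mathbb E[\Delta_j^2/f_j]-\mathbb E[\Gamma_j^2/f_j]\lesssim u_j\sqrt\delta.\tag{S7}$$
The right side is linear in $u_j$, although each term on the left may be quadratic. This cancellation prevents exponential growth.

**Step 3: a likelihood comparison.** Fix $t$, and put $u=u_t$ and $S=\{1,\dots,t\}$. Define two models that keep the true links outside $S$. For $j\in S$, the model $\bar P$ uses the link $\bar g_j=f_j+\Delta_j$, and the model $\bar Q$ uses $f_j+\Gamma_j$.

Both satisfy (B1). The model $\bar P$ is defined on $G$. The model $\bar Q$ is acyclic, with ordering $1,\dots,t$ followed by the other nodes in their true order. With $\ell_j(v)=X_j\log(1+v/f_j)-v$,
$$\mathcal K:=\mathrm{KL}(\bar P\,\|\,\bar Q)=\sum_{j\le t}\mathbb E_{\bar P}\big[\ell_j(\Delta_j)-\ell_j(\Gamma_j)\big].$$

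*Upper bound.* Let $v$ be $\Delta_j$ or $\Gamma_j$, so that $|\ell_j(v)|\le C(1+X_j)|v|$. The links of $\bar P$ agree with the true links on common patterns. Hence Propositions 2.1 and 2.2(a), with (S6), give
$$\mathbb E_{\bar P}\ell_j(v)=\mathbb E\,\ell_j(v)+\tilde O(u\sqrt\delta).$$
In $\mathbb E\,\ell_j(v)$ we may replace $X_j$ by $f_j+v$. This is exact for $v=\Delta_j$, and costs $\tilde O(\delta)$ for $v=\Gamma_j$ by (S2). Taylor's theorem gives
$$(f_j+v)\log(1+v/f_j)-v=v^2/(2f_j)+O(|v|^3).$$
By Proposition 2.2(c), $\sup|v|\lesssim u/\sqrt{\tau_d}$, so $\mathbb E|v|^3\lesssim u^3/\sqrt{\tau_d}$. Summing over $j$ and using (S7),
$$\mathcal K\lesssim u\sqrt\delta+u^3/\sqrt{\tau_d}.\tag{S8}$$

*Lower bound.* Let $\bar P_S$ and $\bar Q_S$ be the marginals on $S$. The factors of $\bar Q$ indexed by $S$ multiply to $\bar Q_S$. Since $\mathrm{KL}(\bar P_S\|\bar Q_S)\ge0$,
$$\mathcal K\ge\mathbb E_{\bar P}\log\frac{\prod_{j\in S}\mathrm{Po}(X_j;\bar g_j)}{\bar P_S(X_S)}=\sum_{j\in S}\mathbb E_{\bar P}\,\mathrm{KL}\Big(\mathrm{Po}(\cdot\,;\bar g_j)\,\Big\|\,\bar P\big(X_j=\cdot\mid(X_k)_{k\in S,\,k\prec j}\big)\Big).$$
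Keep only the term $j=t$ and apply Pinsker's inequality to the event $X_t=0$. This gives a function $q(X_S)\in[0,1]$ with $\mathbb E_{\bar P}(e^{-\bar g_t}-q)^2\le\mathcal K/2$.

Now $\bar Q\le2\bar P+2(\sqrt{\bar P}-\sqrt{\bar Q})^2$ pointwise, and $\sum(\sqrt{\bar P}-\sqrt{\bar Q})^2\le\mathcal K$. Therefore
$$\mathbb E_{\bar Q}(e^{-\bar g_t}-q)^2\le3\mathcal K.$$
Under $\bar Q$, the event $X_{A_t\setminus S}=0$ has probability at least $e^{-db}$ given $X_S$. Let $\bar g_t^0$ be $\bar g_t$ with these arguments set to zero. Then $\mathbb E_{\bar Q}(e^{-\bar g_t^0}-q)^2\le3e^{db}\mathcal K$, and so $\mathbb E_{\bar Q}(\bar g_t-\bar g_t^0)^2\le C\mathcal K$.

On common patterns, $\bar g_t=g_t$ and $\bar g_t^0=g_t^0$. Proposition 2.2(c) gives
$$\|(g_t-g_t^0)\chi_{A_t}\|^2\lesssim\mathcal K.\tag{S9}$$

**Step 4: induction.** Fix $0<\eta\le2^{-d-3}$. By (S8) and (S9) there is $F=C_\eta p^C\delta^{-\eta}\ge1$, independent of $t$, such that
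$$\|(g_t-g_t^0)\chi_{A_t}\|^2\le F\big(u_t\sqrt\delta+u_t^3/\sqrt{\tau_d}\big).$$
Note that $\sqrt{\delta/\tau_d}=\delta^{2^{-d-1}}$. If $F^2\sqrt{\delta/\tau_d}>1/25$, then $\delta\ge c_\eta p^{-C}$, and the theorem holds trivially after enlarging its constants.

Otherwise, suppose that $\theta_{t-1}\le4F\sqrt\delta$. Then $u_t\le5F\sqrt\delta$, so the right side above is at most $10F^2\delta$. Hence $\theta_t\le4F\sqrt\delta$, and by induction $u_j\le5F\sqrt\delta$ for all $j$.

Finally,
$$|g_j-h_j|\le|\Delta_j|+|\Gamma_j|+b(1-\chi_{A_j})+b(1-\chi_{T_j}).$$
By (S6), and Proposition 2.2(a) with constant $\psi$ and $U=\emptyset$, the expectation is $\lesssim F\sqrt\delta$. Since $\eta$ can be taken arbitrarily small, the theorem follows. $\square$

### 2.1 Proof of Proposition 2.1

The first bound follows from (2) and $(1+y)^2\le C2^y$.

For the second, change the links one at a time. Links of nodes after $k$ do not affect $X_U$. Suppose that two models differ only at node $i$, and let $U'=U\cup A_i\cup\{i\}$. The probability of $X_{U'}=x$ is the Poisson factor of node $i$ times a factor common to both models. The common factor is at most $\prod_{l\in U'\setminus\{i\}}b^{x_l}/x_l!$.

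On $[a,b]$ we have $|\partial_\lambda\mathrm{Po}(y;\lambda)|\le C(2b)^y/y!$. The two probabilities therefore differ by at most
$$C\,|g_i'(x_{A_i})-g_i''(x_{A_i})|\,(2b)^{|x|}/x!.$$
Multiply by $|\phi(x)|\le C2^{|x|}\psi(x)$ and sum over $x$ and $i$. $\square$

### 2.2 Proof of Proposition 2.2

For fixed $L\ge1$ and patterns of bounded size, $L^{|x|}\le C_{L,\eta}(x!)^\eta$. By (2), whenever $x!\le1/\delta$, the quantities $P'(x)$, $\mu(x)$ and $1/x!$ agree up to factors $\lesssim1$. This proves (c).

For $|B|=i$ we also have
$$\mathbb E_\mu R_B\le\tau_i^{1-\eta}\sum_{x\in\mathbb N^B}(4b)^{|x|}(x!)^{-\eta},\qquad\text{so}\qquad\mathbb E_\mu R_B\lesssim\tau_i.$$
Let $J\subsetneq B$ and $r(x)=\mathbb E_\mu[R_B\mid X_J=x]$. If $r(x)>0$, then $x$ is a proper subpattern of a rare pattern. Hence $1/x!\ge\tau_{i-1}$ and $\mu(x)\gtrsim\tau_{i-1}$. It follows that
$$\|r\|^2=\sum_x\frac{(\mu(x)r(x))^2}{\mu(x)}\lesssim\frac{(\mathbb E_\mu R_B)^2}{\tau_{i-1}}\lesssim\frac{\tau_i^2}{\tau_{i-1}}=\delta.\tag{S10}$$

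For (a) with $B\not\subset U$, condition on $X_U$ and use Cauchy–Schwarz and (S10) with $J=B\cap U$. In the remaining case $\psi R_B=0$.

For (b), if one set strictly contains the other, then $R_BR_{B'}=0$. Otherwise $J=B\cap B'$ is a proper subset of both, and the two indicators are independent under $\mu$ given $X_J$. Apply Cauchy–Schwarz and (S10) to the two conditional expectations. $\square$

## 3 Proofs of Theorem 4.1 and Corollary 4.3

For $|B|\le d+1$, the expected $\ell_1$ error of the empirical law of $X_B$ is at most $\sum_x\sqrt{\mathbb P(X_B=x)/n}\le C/\sqrt n$, by (2). Changing one sample changes this error by at most $2/n$. McDiarmid's inequality and a union bound show that, with probability at least $1-\alpha$, all these errors are at most $\zeta/2$. On this event,
$$|\widehat s_j(T,h)-s_j(T,h)|\le\zeta\qquad\text{for all }j,\ |T|\le d\text{ and }h.$$
Rounding $h$ to the grid changes a score by at most $2n^{-1/2}\le\zeta$. Hence $\widehat s_{j,\mathrm{Pa}(j)}\le2\zeta$ whenever $g_j$ does not depend on $H$.

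In a fully observed model, at each round of PFS the $\prec$-first unselected node has all its parents in $S$. This is true regardless of earlier mistakes. Every chosen regression therefore has empirical score at most $2\zeta$, and so population score at most $3\zeta$. The same holds for every regression returned by local PFS, which never flags a node whose link is free of $H$.

By (2), $\mathcal L_j\le e^{2db}\,\mathbb E|\Lambda_j-\widehat g_j(X)|$, since at most $2d$ coordinates are involved. Theorem 4.1 now follows from Theorems 3.1 and 3.2 with $\delta=3\zeta$.

For Corollary 4.3(a), each estimated influence is within $2\epsilon$ of the true one, and non-parents have influence zero.

For (b), the divergence is at most $C\sum_j\mathbb E_I[(1+X_j)|g_j-\widehat g_j|]$, where $\mathbb E_I$ is expectation under the intervention and $j$ ranges over the nodes not intervened on. Each term involves at most $2d+1$ coordinates. As in (2), their law has density at most $C_v(b/a)^{|x|}$ with respect to the law of $Z$. By Cauchy–Schwarz, each term is at most $C_v\sqrt{\mathcal L_j}$. $\square$

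## 4 Proof of Theorem 4.2

The upper bounds follow from Theorem 4.1 with $\alpha=1/10$. For the lower bounds we construct a chain that is almost indistinguishable from its reversal. It uses the symmetry of the interaction term in the undirected Poisson model [15, 16].

Let $\lambda=\sqrt{ab}$ and $r=\frac12\log(b/a)$. For $0<\beta\le\min\{r,r/\lambda\}$ and an integer $m\ge1$, put
$$K=\lfloor r/\beta\rfloor,\qquad\bar x_t=\min(x_t,K)-\lambda,\qquad\beta_t=\beta\,\frac{\min(t,2m-t)}{m}\quad(0\le t\le2m).$$
Define two chains on $\{1,\dots,2m\}$ by
$$P^\to:\ g_t=\lambda e^{-\beta_{t-1}\bar x_{t-1}},\qquad\qquad P^\leftarrow:\ g_t=\lambda e^{-\beta_t\bar x_{t+1}}.$$
Since $\beta_0=\beta_{2m}=0$, each chain has a root. Since $\beta|\bar x_t|\le r$, both satisfy Assumption 2.1. Let $\mathcal H^2=\sum_x(\sqrt{P^\to(x)}-\sqrt{P^\leftarrow(x)})^2$.

**Proposition 4.1.** $\mathcal H^2\le C\big(\beta^4/m+m\,b^K/K!\big)$.

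Put $m_0=\lfloor\beta^2\sqrt{K!/b^K}\rfloor$. For small $\beta$ we have $m_0\ge(1/\beta)^{c/\beta}$, and
$$\mathcal H^2\le C\beta^4/m\le1\qquad\text{for all }m\le m_0.$$

Under $P^\leftarrow$, the link of node $m$ changes by at least $c\beta$ when $x_{m+1}$ moves from $0$ to $1$. Under $P^\to$ it does not depend on $x_{m+1}$. The two links are thus at distance at least $c\beta$ in our loss. Choose $\beta=C\epsilon$ so that this distance exceeds $2\epsilon$. An estimate with loss at most $\epsilon$ then determines the direction of the chain.

Take $q$ independent chains, each with an independent uniformly random direction. By Le Cam's inequality, the Bayes error for one direction from $n$ samples satisfies
$$e_n\ge\tfrac14(1-\mathcal H^2/2)^{2n}\ge\tfrac14e^{-2n\mathcal H^2}.$$
The posterior factorizes over chains, so all $q$ directions are found with probability at most $(1-e_n)^q$. For this to reach $9/10$ we need $qe_n\le1/8$. Hence
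$$n\ge\frac{\log(2q)}{2\mathcal H^2}\ge c\,m\,\epsilon^{-4}\log(2q).\tag{S11}$$

*Fully observed models.* Take $m=\min\{\lfloor p/2\rfloor,m_0\}$ and $q=\lfloor p/(2m)\rfloor$, and make any remaining nodes isolated. If $m=\lfloor p/2\rfloor$, then (S11) gives $n\ge cp\epsilon^{-4}$. Otherwise $m=m_0$. Since $p\le(2m_0)(2q)$, we have $\log p\le3\log(2m_0)\log(2q)$, and so
$$n\ge\frac{c\,m_0}{\log(2m_0)}\log p\ge(1/\epsilon)^{c/\epsilon}\log p.$$

*Hidden variables.* Take $m=m_0$ and $q=\lfloor p/2\rfloor$, and observe only nodes $m$ and $m+1$ of each chain. This is a model of the form (1), with $H$ collecting the unobserved parents. Under $P^\leftarrow$, node $m$ may not be flagged and must be estimated accurately. Under $P^\to$, it must either be flagged or be estimated within $\epsilon$ of a function of $H$ alone. These outcomes are disjoint by the choice of $\beta$. Hiding nodes cannot increase $\mathcal H^2$, so (S11) applies and gives $n\ge(1/\epsilon)^{c/\epsilon}\log p$. $\square$

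**Sharpness of Theorems 3.1 and 3.2.** Under $P^\to$, every link of $P^\leftarrow$ has score at most $2\|P^\to-P^\leftarrow\|_1\le4\mathcal H$, while its error at node $m$ is at least $c\beta$. Taking $m=m_0$ gives a score at most $(1/\beta)^{-c/\beta}$, so $\omega$ is optimal even without hidden variables. Taking $m=1$ gives scores $O(\beta^2)$, so the exponent $1/2$ cannot be increased.

### 4.1 Proof of Proposition 4.1

Let $\psi(v)=e^{-v}-1+v$. On the box $\{0,\dots,K\}^{2m}$,
$$P^\to(x)=\prod_{t=1}^{2m}\mathrm{Po}(x_t;\lambda)\ \exp\Big(-\sum_{t=1}^{2m-1}\beta_t\bar x_t\bar x_{t+1}-\lambda\sum_{t=1}^{2m}\psi(\beta_t\bar x_t)\Big).$$
The formula for $P^\leftarrow$ is the same, with $\psi(\beta_{t-1}\bar x_t)$ in the last sum. Thus $P^\leftarrow=e^{\Xi}P^\to$ on the box, where
$$\Xi=\sum_t\xi_t,\qquad\xi_t=\lambda\big[\psi(\beta_t\bar x_t)-\psi(\beta_{t-1}\bar x_t)\big].$$
We have $|\beta_t-\beta_{t-1}|=\beta/m$, and $|\psi'(v)|\le C|v|$ for $v\ge-r$. Hence $|\xi_t|\le C\beta^2\bar x_t^2/m$ and $|\Xi|\le C$ everywhere.

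All moments below are under $P^\to$. Each transition can be realized by moving to $0$ with probability $e^{-b}$, independently of the current state, and otherwise using a residual kernel. Conditioning on this choice shows that for every square-integrable $\phi$,
$$\mathrm{Var}\big(\mathbb E[\phi(X_{t+1})\mid X_t]\big)\le(1-e^{-b})\,\mathrm{Var}\,\phi(X_{t+1}).$$
So the correlation of $\xi_s$ and $\xi_t$ is at most $(1-e^{-b})^{|s-t|/2}$ in absolute value, and $\mathrm{Var}\,\Xi\le C\beta^4/m$.

Two nonnegative unit vectors $v,w$ satisfy $\|v-w\|_2^2\le2\|v-\gamma w\|_2^2$ for every real $\gamma$. Apply this to $\sqrt{P^\leftarrow}$ and $\sqrt{P^\to}$ with $\gamma=e^{\mathbb E\Xi/2}$. The box contributes at most $C\,\mathrm{Var}\,\Xi$, since $\Xi$ is bounded. Its complement has probability at most $2m\,b^K/K!$ under either chain. Adding the two contributions proves the proposition. $\square$

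**Remark** (No floor on the rates). Take $\lambda=b/2$, $K=\infty$ and a fixed $\beta\le(\log2)/\lambda$. The chains are then log-linear, with nonpositive weights and rates in $(0,b]$. The variance bound is unchanged. Also $|\xi_t|\le C(1+x_t)/m$, so $\mathbb Ee^{2|\Xi|}\le C$ by Jensen's inequality.

Since $(e^{u/2}-e^{v/2})^2\le|u-v|(e^u+e^v)$, Cauchy–Schwarz gives $\mathcal H^2\le C(\mathrm{Var}\,\Xi)^{1/2}\le C/\sqrt m$. With the loss kept as before, a small constant accuracy then requires $n\ge c\sqrt p$.
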